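# HOW MANY OUTLIERS CAN A DIFFERENCE-BASED ESTIMATOR OF ERROR SCALE WITHSTAND?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

M-estimators of error scale built from consecutive differences of regression responses can reach a breakdown point of 1/2 when the contaminated errors are independent and identically distributed. We ask what is possible when the contamination varies slowly along the design and only its average rate is bounded. We consider all estimators that are weakly continuous functionals of the pooled distribution of the differences among $m+1$ neighbouring responses, with $m$ fixed. For a Lipschitz regression curve and a bounded, positive, symmetric unimodal central density, their maximum breakdown point is exactly
$$\epsilon_m=\frac{2m}{3m+\sqrt{m^2+4}}=\frac12-\frac1{4m^2}+O(m^{-4}).$$
We find the whole trade-off between explosion and implosion, and we attain it with explicit estimators derived from weighted Chebyshev polynomials. When outliers can be placed arbitrarily, the maximum is still $\epsilon_m$, but it drops to $m/(2m+1)$ if the $m+1$ responses must be consecutive. In designs with $m+1$ replicates, an arbitrary regression curve and a separate contamination rate at each design point, $\epsilon_m$ is the maximum over all estimators.

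KEYWORDS AND PHRASES: Breakdown point, Chebyshev polynomials, consecutive differences, error scale, moment matching, nonparametric regression, patchy outliers, replicated design.

## 1. Introduction

Differences of neighbouring responses nearly eliminate a smooth regression curve, so they allow the error scale to be estimated before the curve is fitted. Rice (1984) used squared consecutive differences, and Hall, Kay and Titterington (1990) gained efficiency by combining $m+1$ consecutive responses. Boente, Fraiman and Meloche (1997) obtained robustness by taking the median absolute difference. Other quantiles were recently studied by Cunen and Hjort (2026).

Ghement, Ruiz and Zamar (2006) developed M-estimators based on consecutive differences. They showed that a suitable tuning, corresponding to the lower quartile, gives breakdown point 1/2. Their result assumes that every observation has the same chance of being an outlier. This assumption is essential: one flat stretch covering slightly more than a quarter of the design makes their estimator implode.

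It is known that the positions of outliers matter for procedures based on differences (see Genton, 1998, Ma and Genton, 2000, and Gierse and Fried, 2024). In particular, the regression-free estimators of Rousseeuw and Hubert (1996) and Gelper, Schettlinger, Croux and Gather (2009), based on three adjacent points, reach a replacement breakdown point of 1/4. These papers analyse particular estimators. As far as we know, the best breakdown point achievable by comparing a fixed number of neighbouring responses at a time has not been determined.

In this paper we determine it for weakly continuous functionals of the pooled distribution of differences among $m+1$ responses. If the contamination varies slowly along the design, the answer is
$$\epsilon_m=\frac{m}{m+\varphi_m},\qquad \varphi_m=\frac{m+\sqrt{m^2+4}}{2}. \tag{1}$$
Here $\varphi_1$ is the golden ratio, $\varphi_2$ is the silver ratio, and so on. Thus pairs of responses can withstand 38.2% contamination and triples 45.3%. The deficit from 1/2 is of order $m^{-2}$. If the outliers are placed by an adversary, consecutive responses allow only $m/(2m+1)$, a deficit of order $m^{-1}$, but suitably spread responses still allow $\epsilon_m$. For replicated designs we prove the bound (1) with no restriction on the estimator.

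Two of our tools are classical. The polynomials are the weighted Chebyshev polynomials of Markov and Bernstein (see Achieser, 1956). The duality between polynomial approximation and distributions with matching moments was used for minimax estimation by Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Our contribution is to reduce the breakdown problem to such a moment problem, to solve it exactly, and to turn the solution into an estimator.

Section 2 describes the model, and Section 3 the class of estimators. Section 4 constructs the optimal functional, whose large-sample behaviour is given in Section 5. Section 6 contains the main results and Section 7 some closing remarks. Proofs are in the Appendix.

## 2. Nonparametric Regression Model

We observe
$$Y_i=g(x_i)+U_i,\qquad i=1,\dots,n. \tag{2}$$
Uncontaminated errors have distribution $F_\sigma(y)=F_0(y/\sigma)$, with $F_0$ known and $\sigma>0$ unknown. We make the following assumptions throughout.

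(A1) The curve $g$ is Lipschitz on $[0,1]$. The design satisfies $0\le x_1\le\dots\le x_n\le1$ and $\max_i(x_{i+1}-x_i)=O(n^{-1})$.

(A2) $F_0$ has a bounded, strictly positive, symmetric and unimodal density $f_0$.

We consider two kinds of contamination of level $\epsilon$. In both, the contamination may depend on $n$.

**(V) Varying contamination.** The $U_i$ are independent with distributions $G_i=(1-\epsilon_i)F_\sigma+\epsilon_iH_i$. The $H_i$ are arbitrary, subject to
$$\frac1n\sum_{i=1}^n\epsilon_i\le\epsilon,\qquad \sum_{i=1}^{n-1}\|G_{i+1}-G_i\|=o(n),$$
where $\|\cdot\|$ is the total variation distance.

**(R) Replacement.** There are independent $Z_i\sim F_0$ such that $U_i=\sigma Z_i$ for all but $\epsilon n+o_P(n)$ indices. The exceptional indices and their errors may depend on the $Z_i$ in any way.

The model of Ghement, Ruiz and Zamar (2006) is (V) with $G_i$ constant. Model (V) also allows drifting rates and long patches of outliers. Any contamination of kind (V) is also of kind (R), with the same level.

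Fix one kind of contamination. An estimator $\hat\sigma_n$ *resists explosion* at level $\epsilon$ if there is $c<\infty$ such that $\Pr(\hat\sigma_n\le c\sigma)\to1$ for every $\sigma$, every $g$ and every contamination of that level. It *resists implosion* if, in the same sense, $\Pr(\hat\sigma_n\ge c\sigma)\to1$ for some $c>0$.

Let $\epsilon^\infty$ and $\epsilon^0$ be the suprema of the levels in $[0,1]$ at which explosion and implosion, respectively, are resisted, with $\sup\emptyset=0$. The *breakdown point* is $\epsilon^*=\min\{\epsilon^\infty,\epsilon^0\}$.

## 3. Difference-Based Estimators of Error Scale

Fix an integer $m\ge1$. For a tuple $I=(i_0,\dots,i_m)$ of distinct indices, put
$$\Delta Y_I=(Y_{i_1}-Y_{i_0},\dots,Y_{i_m}-Y_{i_0}).$$
A *pooled distribution* is a probability measure $P_n=\sum_Iw_I\delta_{\Delta Y_I}$ on $\mathbb R^m$, with non-random weights $w_I\ge0$ such that:

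(i) $w_I=0$ unless $\max I-\min I\le d_n$, where $d_n=o(n)$;

(ii) $\max_i\sum_{I:\,i_0=i}w_I=O(n^{-1})$.

Thus only neighbouring responses are compared, and no part of the design dominates. Two choices are important.

- The *consecutive* choice gives equal weights to the tuples $(i,i+1,\dots,i+m)$.
- The *blocked* choice cuts the sample into blocks of length $N$, where $N\to\infty$ and $N=o(n)$, and discards the remainder. It gives equal weights to all ordered tuples of distinct indices from a common block.

An *estimator of order $m$* has the form $\hat\sigma_n=T(P_n)$. Here $T$ takes values in $[0,\infty]$ and is weakly continuous at every distribution with a strictly positive density. We do not require equivariance.

We write $D(G)$ for the distribution of $(V_1-V_0,\dots,V_m-V_0)$ when the $V_j$ are independent with distribution $G$. In the examples, $a>0$ is a constant chosen for consistency at $F_\sigma$.

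EXAMPLE 1. *Let $b\in(0,1)$. Let $\chi$ be even, nondecreasing on $[0,\infty)$, continuous at $0$ with $\chi(0)=0$, and equal to $1$ outside a bounded interval. The M-estimator of Ghement, Ruiz and Zamar (2006),*
$$\hat\sigma_n=\inf\Big\{s>0:\frac1{n-1}\sum_{i=1}^{n-1}\chi\Big(\frac{Y_{i+1}-Y_i}{as}\Big)\le b\Big\},$$
*is consecutive of order 1. Indeed, if $P$ has a positive density, then $\int\chi(y/s)\,dP$ is continuous and strictly decreasing in $s$, and for each $s$ it is weakly continuous at $P$. Applying the same score to a fixed contrast of $m+1$ consecutive responses gives an estimator of order $m$.*

EXAMPLE 2. *Let $\rho_i=\min_{1\le j\le m}|Y_{i+j}-Y_i|$ for $i\le n-m$, and let $\beta\in(0,1)$. The empirical $\beta$-quantile of the $\rho_i$, divided by $a$, is a consecutive estimator of order $m$. We call it the nearest-neighbour estimator.*

## 4. An Optimal Scale Functional

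Fix a tuning constant $p\in(0,1)$ and put
$$\kappa=m^2p+1-p,\qquad A=\frac{mp}{\kappa},\qquad B=\frac{1-p}{\kappa},\qquad h_m(p)=\frac{m^2p^2}{m^2p+1-p}.$$
The function $h_m$ is a continuous, strictly increasing map of $[0,1]$ onto itself. Define $W$ on $[0,1]$ by
$$W(\sin^2\theta)=(A\cos\theta\sin m\theta+B\sin\theta\cos m\theta)^2. \tag{3}$$
By Lemma 1 in the Appendix, $Q(x)=x-W(x)$ is a polynomial of the form
$$Q(x)=\sum_{j=2}^{m+1}q_jx^j.$$

For $y\in\mathbb R^m$, set $y_0=0$. For $J\subseteq\{0,\dots,m\}$, let $R_J(y)$ be the range of $\{y_j:j\in J\}$. Define
$$\gamma(y)=\sum_{j=2}^{m+1}q_j\binom{m+1}{j}^{-1}\sum_{|J|=j}\big(1-R_J(y)\big)_+,\qquad \Gamma_P(s)=\int\gamma(y/s)\,P(dy).$$
Our scale functional is
$$T_p(P)=\int_0^\infty\big(h_m(p)-\Gamma_P(s)\big)_+^2\,ds, \tag{4}$$
and our estimator is
$$\hat\sigma_{n,p}=T_p(P_n)/T_p(D(F_0)).$$
By Lemma 2, $T_p$ is finite, scale equivariant and weakly continuous everywhere, and the denominator is positive. Hence $\hat\sigma_{n,p}$ has order $m$.

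REMARK 1. *Put $\chi=Q(1)-\gamma$ and $b=Q(1)-h_m(p)$. Then (4) integrates $u_+^2$ over $s$, where $u=\int\chi(y/s)\,dP-b$. For a monotone score, integrating $I(u>0)$ instead gives the usual M-scale. The smoothed version has the advantage of being continuous even when the score is not monotone.*

EXAMPLE 3. *For $m=1$ we have $Q(x)=x^2$ and $\chi(y)=\min\{|y|,1\}$. For $m=2$ and $p=1-\epsilon_2$ we have $Q(x)=2cx^2-c^2x^3$, with $c=4-2\sqrt2$.*

## 5. Asymptotics

The first result concerns identically distributed errors, contaminated or not. We abbreviate $\Gamma_{D(G)}$ to $\Gamma_G$.

THEOREM 1. *Suppose that the $U_i$ are independent with a fixed common distribution $G$. For any pooled distribution, $T_p(P_n)\to T_p(D(G))$ in probability. For the consecutive choice,*
$$\sqrt n\,\{T_p(P_n)-T_p(D(G))\}\xrightarrow{d}N\Big(0,\ \mathrm{Var}(\xi_1)+2\sum_{j=1}^m\mathrm{Cov}(\xi_1,\xi_{1+j})\Big),$$
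*where*
$$\xi_i=2\int_0^\infty\big(h_m(p)-\Gamma_G(s)\big)_+\,\gamma\big(\Delta U_{(i,\dots,i+m)}/s\big)\,ds.$$

In particular, $\hat\sigma_{n,p}$ is consistent for $\sigma$ when $G=F_\sigma$.

REMARK 2. *A standard truncation gives control over efficiency. Let $\tilde\sigma_n$ be any estimator that is consistent at $F_\sigma$, such as that of Hall, Kay and Titterington (1990) for normal errors. The median of $\hat\sigma_{n,p}/2$, $\tilde\sigma_n$ and $2\hat\sigma_{n,p}$ has the breakdown points of $\hat\sigma_{n,p}$. At $F_\sigma$ it equals $\tilde\sigma_n$ with probability tending to one.*

## 6. Robustness Properties

### 6.1. The Maximum Breakdown Point

Our main theorem gives the exact trade-off between the two types of breakdown.

THEOREM 2. *Let $m\ge1$ and $p\in(0,1)$.*

*(i) Under (V), and also under (R), every estimator of order $m$ satisfies $\epsilon^0\le h_m(1-\epsilon^\infty)$.*

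*(ii) Under (V), the consecutive estimator $\hat\sigma_{n,p}$ has $\epsilon^\infty=1-p$ and $\epsilon^0=h_m(p)$.*

*(iii) Under both (V) and (R), the blocked estimator $\hat\sigma_{n,p}$ has $\epsilon^\infty=1-p$ and $\epsilon^0=h_m(p)$.*

The equation $\epsilon=h_m(1-\epsilon)$ can be written as $\epsilon^2=m^2(1-\epsilon)(1-2\epsilon)$. With $\varphi=m(1-\epsilon)/\epsilon$ it becomes $\varphi^2=m\varphi+1$, so its solution in $(0,1)$ is (1).

COROLLARY 1. *Under either (V) or (R), the maximum breakdown point of an estimator of order $m$ is $\epsilon_m$. It is attained by the blocked estimator $\hat\sigma_{n,p}$ with $p=1-\epsilon_m$. Under (V) it is also attained by the consecutive one.*

The idea behind Theorem 2 is as follows. Suppose that, locally, a fraction $v$ of the responses forms a tight cluster and the rest are widely scattered. Either the cluster consists of good data and the rest are outliers, or the reverse is true. To decide, one needs the average of $v$ along the design.

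A tuple reveals the cluster only when at least two of its members belong to it. Tuples of size $m+1$ therefore reveal the averages of $v^2,\dots,v^{m+1}$, but not the average of $v$. The polynomial $Q$ is the best available substitute for this missing first power.

### 6.2. Consecutive Differences under Replacement

Consecutive tuples are vulnerable to periodic patterns of outliers, and the resulting loss can be computed exactly.

THEOREM 3. *Consider contamination of kind (R).*

*(i) Every consecutive estimator of order $m$ satisfies*
$$\epsilon^0\le\max\Big\{0,\ 1-\frac{m+1}{m}\,\epsilon^\infty\Big\}.$$

*(ii) The nearest-neighbour estimator has $\epsilon^\infty=(1-\beta)m/(m+1)$ and $\epsilon^0=\beta$.*

*Hence the maximum breakdown point of consecutive estimators of order $m$ is $m/(2m+1)$. It is attained at $\beta=m/(2m+1)$.*

TABLE 1: Maximum breakdown points of estimators of order $m$.

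| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| (V), or (R) with unrestricted pooling | 0.382 | 0.453 | 0.476 | 0.486 | 0.491 |
| (R), consecutive tuples | 0.333 | 0.400 | 0.429 | 0.444 | 0.455 |

We can now say how the existing M-estimators compare with these bounds.

PROPOSITION 1. *The estimator in Example 1 has $\epsilon^0=1-b$ under both (V) and (R). It has $\epsilon^\infty=1-\sqrt{1-b}$ under (V) and $\epsilon^\infty=b/2$ under (R).*

The tuning $b=3/4$, which is optimal for identically distributed errors, therefore gives $\epsilon^*=1/4$ under (V). This is below the value $0.293$ of the median absolute difference. The family is nevertheless optimal once retuned. The choice $b=(\sqrt5-1)/2$ is optimal under (V) among all estimators of order 1, and $b=2/3$ is optimal under (R) among the consecutive ones.

### 6.3. Replicated Designs

So far the bounds concern a class of estimators. They apply to all estimators when smoothness is replaced by replication. Suppose that
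$$Y_{ij}=g_i+U_{ij},\qquad i=1,\dots,n,\quad j=0,\dots,m, \tag{5}$$
where the $g_i$ are arbitrary real numbers. The $U_{ij}$ are independent with distributions $G_i=(1-\epsilon_i)F_\sigma+\epsilon_iH_i$, and the only constraint is $n^{-1}\sum_i\epsilon_i\le\epsilon$. The $g_i$ and $G_i$ may depend on $n$. Breakdown points are defined as in Section 2.

THEOREM 4. *In model (5), under (A2), every estimator satisfies $\epsilon^0\le h_m(1-\epsilon^\infty)$. If $P_n$ is the empirical distribution of the vectors $(Y_{ij}-Y_{i0})_{1\le j\le m}$, then $\hat\sigma_{n,p}$ has $\epsilon^\infty=1-p$ and $\epsilon^0=h_m(p)$. Hence the maximum breakdown point over all estimators is $\epsilon_m$.*

## 7. Concluding Remarks

When outliers need not be evenly spread, no estimator of fixed order reaches breakdown point 1/2. We have found the exact limit for every order and given estimators that attain it. The loss decreases quickly: under varying contamination, moving from pairs to triples recovers about three fifths of it.

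Our results are asymptotic, with $m$ fixed, and concern breakdown rather than the size of the bias. We have not studied finite-sample performance. The coefficients of $Q$ have mixed signs and can be large, so we expect small values of $m$ to be the useful ones. Finding the smallest maxbias attainable at order $m$ under (V) is a natural next problem.

## Appendix

We write $h=h_m(p)$ and $\Gamma_n=\Gamma_{P_n}$, and we set
$$\ell(x)=A^2(1-x)+B^2x,\qquad \Lambda(x)=x-\ell(x),\qquad C=\sum_jj|q_j|.$$
Note that $mA+B=1$. Let $\omega_n=O(d_n/n)$ bound the oscillation of $g(x_i)$ over any $d_n+1$ consecutive indices. We take $d_n=m$ for the consecutive choice and $d_n=N$ for the blocked choice.

The first lemma solves the moment problem and its dual.

LEMMA 1. *(i) $Q$ is a polynomial of degree at most $m+1$, with $Q(0)=Q'(0)=0$ and*
$$\max\{0,\Lambda(x)\}\le Q(x)\le x,\qquad 0\le x\le1.$$
*The affine function $\Lambda$ is strictly increasing, and $\Lambda(p)=h$.*

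*(ii) There are finitely supported probability measures $\mu$ and $\nu$ on $[0,1]$, with means $p$ and $h$ respectively, such that $\int f\,d\mu=\int f\,d\nu$ for every polynomial $f$ of degree at most $m+1$ with $f'(0)=0$.*

PROOF: We first let $A,B$ be arbitrary positive numbers in the definitions of $W$ and $\ell$. The expression squared in (3) equals
$$\tfrac12(A+B)\sin(m+1)\theta+\tfrac12(A-B)\sin(m-1)\theta.$$
Its square is a linear combination of $\cos2k\theta$, $0\le k\le m+1$. Hence $W$ is a polynomial of degree at most $m+1$ in $x=\sin^2\theta$. Letting $\theta\to0$, and using $|\sin m\theta|\le m\sin\theta$ on $[0,\pi/2]$, we get
$$W(0)=0,\qquad W'(0)=(mA+B)^2,\qquad W(x)\le(mA+B)^2x.$$

The same expression is the imaginary part of $e^{im\theta}(A\cos\theta+iB\sin\theta)$. This complex number has squared modulus $\ell(x)$. Its argument $\phi(\theta)$ increases strictly and continuously from $0$ to $(m+1)\pi/2$ on $[0,\pi/2]$. Therefore
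$$W(x)=\ell(x)\sin^2\phi(\theta),\qquad 0\le W\le\ell\ \text{ on }[0,1]. \tag{6}$$

Now take the values of $A,B$ from Section 4. The assertions about $Q$ follow from $mA+B=1$. The slope of $\Lambda$ is $1+A^2-B^2$, which is positive since $B<1$. Finally, $\ell(p)=p(1-p)/\kappa$, so $\Lambda(p)=h$. This proves (i).

For (ii), let $0=t_0<t_1<\dots<t_{m+1}=1$ be the values of $x$ at which $\phi=k\pi/2$, $k=0,\dots,m+1$. By (6), $W(t_k)=0$ for even $k$ and $W(t_k)=\ell(t_k)$ for odd $k$. Lagrange interpolation gives $f'(0)=\sum_kc_kf(t_k)$ for polynomials of degree at most $m+1$, where
$$c_0=-\sum_{j\ge1}\frac1{t_j},\qquad c_k=\frac1{t_k}\prod_{j\ne0,k}\frac{t_j}{t_j-t_k}\quad(k\ge1).$$
Thus $c_k>0$ for odd $k$ and $c_k<0$ for even $k$. Taking $f=1$ shows that $\sum_kc_k=0$. Put
$$\tau=\Big(\sum_{k\text{ odd}}c_k\Big)^{-1},\qquad \mu=\tau\sum_{k\text{ odd}}c_k\delta_{t_k},\qquad \nu=\tau\sum_{k\text{ even}}|c_k|\delta_{t_k}.$$
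These are probability measures, and for all polynomials $f$ of degree at most $m+1$,
$$\int f\,d\mu-\int f\,d\nu=\tau f'(0). \tag{7}$$

It remains to compute the means. Let $\bar p$ be the mean of $\mu$. Apply (7) to the polynomial (3) formed with arbitrary $A',B'>0$. By (6),
$$A'^2(1-\bar p)+B'^2\bar p-\tau(mA'+B')^2\ge0.$$
Equality holds at $(A',B')=(A,B)$, by the choice of the nodes. So the gradient of the left side vanishes at $(A,B)$, which gives $A(1-\bar p)=m\tau$ and $B\bar p=\tau$. Equivalently,
$$p(1-\bar p)=\kappa\tau=(1-p)\bar p.$$
Hence $\bar p=p$ and $\tau=p(1-p)/\kappa$. By (7) with $f(x)=x$, the mean of $\nu$ is $p-\tau=h$. ∎

LEMMA 2. *The functional $T_p$ is finite, scale equivariant and weakly continuous. It is positive at every $P$ with a density.*

PROOF: The function $\gamma$ is continuous and $|\gamma|\le C$. With $R=R_{\{0,\dots,m\}}$,
$$|\Gamma_P(s)-Q(1)|\le C\int\min\{R(y)/s,1\}\,P(dy). \tag{8}$$
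By Lemma 1, $Q(1)\ge\Lambda(1)>h$. So for any tight family of distributions there is an $s_0$ beyond which all the integrands in (4) vanish. Finiteness follows, and continuity follows by dominated convergence. Equivariance is a change of variable. If $P$ has a density, then $\Gamma_P(s)\to0<h$ as $s\to0$, so $T_p(P)>0$. ∎

PROOF OF THEOREM 1:

Let $f$ be bounded and Lipschitz. Replacing $Y$ by $U$ changes $\int f\,dP_n$ by $O(\omega_n)$. The resulting sum has mean $\int f\,dD(G)$. Grouped by first index, it consists of $2d_n$-dependent terms of size $O(n^{-1})$, so its variance is $O(d_n/n)$. Thus $P_n\to D(G)$ weakly in probability, and Lemma 2 gives consistency.

Now take the consecutive choice. By (8), there is an $s_0$ such that $\Gamma_G>h$ on $[s_0,\infty)$, and such that $\Gamma_n>h$ on $[s_0,\infty)$ with probability tending to one. Let $\Gamma_n^U$ be $\Gamma_n$ computed from the errors. Then
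$$|\Gamma_n(s)-\Gamma_n^U(s)|\le C\min\{1,\omega_n/s\}. \tag{9}$$
The integral of this bound over $(0,s_0)$ is $O(n^{-1}\log n)$. By $m$-dependence,
$$E\int_0^{s_0}(\Gamma_n^U-\Gamma_G)^2\,ds=O(n^{-1}).$$
Since $u\mapsto u_+^2$ has a Lipschitz derivative,
$$T_p(P_n)-T_p(D(G))=-\frac1{n-m}\sum_{i=1}^{n-m}(\xi_i-E\xi_i)+O_P(n^{-1}\log n).$$
The $\xi_i$ are bounded, stationary and $m$-dependent. The central limit theorem for such sequences (Hoeffding and Robbins, 1948) completes the proof. ∎

Lemmas 3 and 4 supply the contaminations used in the upper bounds. Inequalities between distributions are inequalities between measures.

LEMMA 3. *Let $\delta\in(0,1)$. For all sufficiently large $M$, there is a distribution $K$ such that the convolution $L=F_0*K$ satisfies $L\ge(1-\delta)F_M$.*

PROOF: Choose $t$ with $F_0([-t,t])\ge1-\delta/2$, and let $f_M$ be the density of $F_M$. The function $k(y)=f_M((|y|-t)_+)$ has integral $c_M=1+2tf_0(0)/M$. Let $K$ have density $k/c_M$. By unimodality, $k(y-z)\ge f_M(y)$ whenever $|z|\le t$. So $L$ has density at least $(1-\delta/2)f_M/c_M$, and $c_M\to1$ as $M\to\infty$. ∎

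LEMMA 4. *Let $K$ be any distribution, let $L=F_0*K$, and put*
$$G_{v,z}(y)=vF_0(y-z)+(1-v)L(y).$$
*With $\mu$ and $\nu$ as in Lemma 1,*
$$\iint G_{v,z}^{\otimes(m+1)}\,K(dz)\,\mu(dv)=\iint G_{v,z}^{\otimes(m+1)}\,K(dz)\,\nu(dv).$$
*This common distribution, denoted by $\Pi$, has a strictly positive density.*

PROOF: For a Borel set $E$, the function
$$f(v)=\int G_{v,z}^{\otimes(m+1)}(E)\,K(dz)$$
is a polynomial of degree at most $m+1$. Its derivative at $0$ is a sum of $m+1$ product measures evaluated at $E$. Each product has $m$ factors equal to $L$ and one factor equal to
$$\int F_0(\cdot-z)\,K(dz)-L=0.$$
So $f'(0)=0$, and Lemma 1(ii) applies. Positivity of the density follows from (A2). ∎

The next lemma explains why $T_p$ resists breakdown.

LEMMA 5. *Let $G$ be any distribution and let $s>0$.*

*(i) If $J$ is a closed interval of length $l$, then $\Gamma_G(s)\ge\Lambda(G(J))-l/s$.*

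*(ii) Suppose that $G=G'+G''$ is a sum of nonnegative measures, and that $G'$ gives mass at most $\eta$ to every interval of length $s$. Then $\Gamma_G(s)\le G''(\mathbb R)+C\eta$.*

PROOF: For points with range $R$, the set of $t$ such that $(t,t+s]$ contains all of them has length $(s-R)_+$. Applying this to $j$ independent draws from $G$, for each $j$, we obtain
$$\Gamma_G(s)=\frac1s\int Q\big(G((t,t+s])\big)\,dt. \tag{10}$$

By Lemma 1, the integrand is nonnegative. It is at least $\Lambda(G(J))$ when $J\subseteq(t,t+s]$, which happens on a set of $t$ of length $(s-l)_+$. Since $\Lambda\le1$ on $[0,1]$, (i) follows.

For (ii), let $u$ and $v$ be the masses given to $(t,t+s]$ by $G'$ and $G''$. Since $|Q'(x)|\le Cx$ on $[0,1]$,
$$Q(u+v)\le Q(v)+Cu(u+v)\le v+C\eta(u+v).$$
Now use (10), together with $s^{-1}\int v\,dt=G''(\mathbb R)$ and $s^{-1}\int(u+v)\,dt=1$. ∎

PROOF OF THEOREM 2:

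*Part (i).* Breakdown points under (R) are no larger than under (V), and $h_m$ is increasing. So it suffices to treat (V).

Fix $p\in(0,1)$. Suppose that $T(P_n)$ resists explosion at a level $e_1>1-p$, with constant $c_1$. Suppose also that it resists implosion at a level $e_2>h$, with constant $c_2$. We derive a contradiction. Put $\delta=(e_2-h)/2$, and choose $M>c_1/c_2$ and $K$ as in Lemma 3.

Take $g=0$. Cut $\{1,\dots,n\}$ into $r_n$ stretches of nearly equal length, where $r_n\to\infty$ and $r_nd_n=o(n)$. Consider error distributions that are constant on each stretch and have average rate at most $e_1$, respectively $e_2$. Every sequence of such choices satisfies (V). Since a nearly worst choice can be made for each $n$, the two resistance properties hold uniformly over these choices. They therefore remain valid when the distributions are first drawn at random, provided the bound on the average rate holds with probability tending to one. We use two such draws.

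(a) Independently for each stretch, draw $(v,z)$ from $\mu\otimes K$. Give the errors on that stretch the distribution
$$G_{v,z}(y+z)=vF_0(y)+(1-v)L(y+z).$$
This is a contamination of $F_0$ at rate $1-v$. The average rate tends in probability to $1-p<e_1$. Hence $\Pr(T(P_n)\le c_1)\to1$.

(b) Independently for each stretch, draw $(v,z)$ from $\nu\otimes K$. Give the errors on that stretch the distribution $G_{v,z}$. Since $G_{v,z}\ge(1-v)(1-\delta)F_M$, this is a contamination of $F_M$ at rate at most $v+\delta$. The average of $v+\delta$ tends in probability to $h+\delta<e_2$. Hence $\Pr(T(P_n)\ge c_2M)\to1$.

Let $P$ be the distribution of $(V_1-V_0,\dots,V_m-V_0)$ when $(V_0,\dots,V_m)\sim\Pi$. It has a strictly positive density. Differences are unaffected by a common shift. So, by Lemma 4, $\Delta Y_I$ has distribution $P$ under both (a) and (b) whenever $I$ lies within one stretch.

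The other tuples have total weight $O(r_nd_n/n)=o(1)$. Different stretches are independent, and each carries weight $O(1/r_n)$. Chebyshev's inequality shows that $P_n\to P$ weakly in probability under both draws. By continuity of $T$ at $P$,
$$c_2M\le T(P)\le c_1,$$
which contradicts the choice of $M$.

Thus $\epsilon^\infty>1-p$ implies $\epsilon^0\le h_m(p)$. If $\epsilon^\infty>0$, let $p$ decrease to $1-\epsilon^\infty$ to obtain (i). If $\epsilon^\infty=0$, then (i) is trivial.

*Parts (ii) and (iii).* By (i) and the strict monotonicity of $h_m$, it suffices to prove $\epsilon^\infty\ge1-p$ and $\epsilon^0\ge h$. By equivariance we may take $\sigma=1$. We show below that, at level $\epsilon$ and for any fixed $t,s_*>0$,
$$\Lambda\big(F_0([-t,t])-\epsilon\big)-\frac{2t}s-o_P(1)\ \le\ \Gamma_n(s)\ \le\ \epsilon+Cf_0(0)s+o_P(1), \tag{11}$$
uniformly in $s\ge s_*$.

Assume (11) for the moment. If $\epsilon<1-p$, then $\Lambda(1-\epsilon)>h$. Choose $t$ large, and then $s_0$ large, depending only on $\epsilon$, $m$, $p$ and $F_0$. With probability tending to one, $\Gamma_n>h$ on $[s_0,\infty)$, and then
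$$T_p(P_n)\le(1+C)^2s_0.$$
If $\epsilon<h$, put $\eta=(h-\epsilon)/3$ and $s_1=\eta/(Cf_0(0))$. With probability tending to one, $\Gamma_n\le h-\eta$ on $[s_1/2,s_1]$, and then
$$T_p(P_n)\ge\eta^2s_1/2.$$
So both types of breakdown are resisted at the required levels.

*Proof of (11) for the consecutive choice under (V).* By (9), we may replace $\Gamma_n$ by $\Gamma_n^U$.

We have $(1-R/s)_+=\int_0^1I(R\le us)\,du$. For fixed $J$, the ranges $R_J(\Delta U_{(i,\dots,i+m)})$ are independent as $i$ runs through a residue class modulo $m+1$. The Glivenko–Cantelli theorem holds uniformly over arrays of independent, not necessarily identically distributed, variables. Applying it to each $J$ and each residue class gives
$$\sup_{s>0}|\Gamma_n^U(s)-E\Gamma_n^U(s)|=o_P(1).$$

The distribution of $(U_i,\dots,U_{i+m})$ is within $m\sum_{j=i}^{i+m-1}\|G_{j+1}-G_j\|$ of $G_i^{\otimes(m+1)}$ in total variation. Hence, uniformly in $s$,
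$$E\Gamma_n^U(s)=\frac1n\sum_{i=1}^n\Gamma_{G_i}(s)+o(1).$$
Apply Lemma 5(i) with $J=[-t,t]$, noting that $G_i(J)\ge F_0(J)-\epsilon_i$. Apply Lemma 5(ii) with $G''=\epsilon_iH_i$ and $\eta=f_0(0)s$. Since $\Lambda$ is affine and increasing, averaging over $i$ gives (11).

*Proof of (11) for the blocked choice under (R), and hence under (V).* For each block, let $\hat G$ be the empirical distribution of its responses and $e$ its fraction of replaced errors. Let $\zeta$ be the Kolmogorov distance between $F_0$ and the empirical distribution of its $Z_i$. The average of $e$ over blocks is at most $\epsilon+o_P(1)$, and the average of $\zeta$ is $o_P(1)$.

Drawing $m+1$ indices from a block with and without replacement differ by $O(1/N)$ in total variation. So $\Gamma_n(s)$ is the average of $\Gamma_{\hat G}(s)$ over blocks, up to an error $O(1/N)$ that is uniform in $s$ and in the data.

The values $g(x_i)$ in a block lie in an interval of length $\omega_n$. Hence some closed interval of length $2t+\omega_n$ has $\hat G$-mass at least $F_0([-t,t])-2\zeta-e$. Also, the part of $\hat G$ coming from unreplaced responses gives mass at most $f_0(0)(s+\omega_n)+2\zeta$ to any interval of length $s$. The remaining part has total mass $e$. Applying Lemma 5 to each block and averaging gives (11). ∎

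Theorem 3 requires a bound on the number of near ties that outliers can create.

LEMMA 6. *Consider (R) at level $\epsilon$, with $\sigma=1$. For every fixed $s>0$ and integer $k\ge1$,*
$$\frac1n\#\{i:\rho_i\le s\}\le\epsilon+\frac mk+k^3f_0(0)s+o_P(1).$$

PROOF: Join each $i$ with $\rho_i\le s$ to one index $j\in\{i+1,\dots,i+m\}$ such that $|Y_j-Y_i|\le s$. We must count the edges of this graph. Each vertex has at most one edge to its right. The graph is therefore a forest, because the smallest vertex of a cycle would have two.

Cut the indices into groups of $k$ consecutive ones. At most $m$ edges leave each group to the right. Call a group *separated* if its uncontaminated responses $g(x_i)+Z_i$ differ pairwise by more than $ks$. A group fails to be separated with probability at most $k^3f_0(0)s$, independently of the others. So the groups that are not separated contain at most $k^3f_0(0)sn+o_P(n)$ indices.

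Consider the forest induced on a separated group. The responses in any one of its trees lie within $ks$ of each other, so the tree contains at most one unreplaced index. Its number of edges, which is one less than its number of vertices, is thus at most its number of replaced indices. Adding the three contributions proves the lemma. ∎

PROOF OF THEOREM 3:

*Part (i).* Fix $\beta\in(0,1)$. Suppose that explosion is resisted at a level above $(1-\beta)m/(m+1)$, with constant $c_1$. Suppose also that implosion is resisted at a level $\beta+\delta$, where $\delta>0$, with constant $c_2$. Choose $M>c_1/c_2$, $K$ and $L$ as in Lemma 3, and take $g=0$. In both of the following constructions, the first $\lfloor\beta n\rfloor$ errors are independent with distribution $F_0$.

(a) Cut the remaining indices into stretches of length about $\sqrt n$. For each stretch draw independent $V_0,\dots,V_m$ from $K$, and set
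$$U_i=Z_i+V_{i\bmod(m+1)}-V_0.$$
Errors whose index is divisible by $m+1$ are unchanged. So this is a replacement contamination with $\sigma=1$ and level $(1-\beta)m/(m+1)$. Any $m+1$ consecutive indices within a stretch contain each residue once. Their differences therefore have distribution $D(F_0*K)=D(L)$.

(b) Let the remaining errors be independent with distribution $L\ge(1-\delta)F_M$. Counting the first $\lfloor\beta n\rfloor$ errors as replaced, this is a replacement contamination with $\sigma=M$ and level at most $\beta+\delta$.

In both cases $P_n$ converges weakly in probability to
$$P=\beta D(F_0)+(1-\beta)D(L),$$
which has a strictly positive density. Hence $c_2M\le T(P)\le c_1$, a contradiction. So $\epsilon^\infty>(1-\beta)m/(m+1)$ implies $\epsilon^0\le\beta$. Varying $\beta$ gives (i).

*Part (ii).* Take $\sigma=1$. If $\epsilon<\beta$, choose $k$ large and then $s$ small in Lemma 6. With probability tending to one, the $\beta$-quantile of the $\rho_i$ is at least $s$. Thus $\epsilon^0\ge\beta$.

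If $\rho_i>s$, then at least one of the following holds:

1. The index $i$ is replaced.
2. The index $i$ is unreplaced, and $i+1,\dots,i+m$ are all replaced.
3. The uncontaminated responses at $i,\dots,i+m$ have range greater than $s$.

The sets $\{i+1,\dots,i+m\}$ arising in case 2 are disjoint. So cases 1 and 2 together account for a fraction at most $\epsilon(1+1/m)+o_P(1)$ of the indices. Case 3 accounts for a fraction at most $\Pr(\max_{j\le m+1}Z_j-\min_{j\le m+1}Z_j>s-1)+o_P(1)$, and this probability is arbitrarily small for large $s$. Hence explosion is resisted when $\epsilon(1+1/m)<1-\beta$. Part (i) turns the two lower bounds into equalities. ∎

PROOF OF PROPOSITION 1:

Take $\sigma=1$, and let $\bar\chi_n(s)$ be the average of $\chi((Y_{i+1}-Y_i)/s)$. This function is nonincreasing in $s$. Fix $\eta>0$.

For small $s$, Lemma 6 with $m=1$ gives $\bar\chi_n(s)\ge1-\epsilon-\eta-o_P(1)$. So $\epsilon^0\ge1-b$ under (R), and hence under (V).

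For large $s$, the pairs of uncontaminated responses contribute at most $\eta+o_P(1)$ to $\bar\chi_n(s)$. Under (R), the other pairs form a fraction at most $2\epsilon+o_P(1)$. So $\epsilon^\infty\ge b/2$.

Under (V), replacing $G_i\otimes G_{i+1}$ by $G_i\otimes G_i$ changes $E\bar\chi_n(s)$ by $o(1)$. For large $s$, Jensen's inequality then gives
$$E\bar\chi_n(s)\le1-\frac1n\sum_{i=1}^n(1-\epsilon_i)^2+\eta+o(1)\le1-(1-\epsilon)^2+\eta+o(1).$$
The variance of $\bar\chi_n(s)$ is $O(n^{-1})$, so $\epsilon^\infty\ge1-\sqrt{1-b}$.

Equality follows from Theorem 2(i), with $h_1(p)=p^2$, and from Theorem 3(i). ∎

PROOF OF THEOREM 4:

Suppose that an arbitrary estimator resists explosion at a level $e_1>1-p$ and implosion at a level $e_2>h$, with constants $c_1$ and $c_2$. Choose $\delta$, $M$ and $K$ as in the proof of Theorem 2(i). Use the draws (a) and (b) of that proof, with one independent pair $(v_i,z_i)$ for each design point. Take $g_i=z_i$ in (a) and $g_i=0$ in (b).

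By Lemma 4, under both draws the rows $(Y_{i0},\dots,Y_{im})$ are independent with distribution $\Pi$. So the entire data set has the same distribution in the two cases. By the uniformity argument in the proof of Theorem 2(i), the estimator is at most $c_1$ under (a) and at least $c_2M>c_1$ under (b), each with probability tending to one. This is impossible, and the upper bound follows as before.

For attainment, the vectors of within-row differences are independent with distributions $D(G_i)$. The Glivenko–Cantelli argument in the proof of Theorem 2 gives
$$\sup_{s>0}\Big|\Gamma_n(s)-\frac1n\sum_{i=1}^n\Gamma_{G_i}(s)\Big|=o_P(1).$$
Lemma 5 then yields (11), so $\epsilon^\infty\ge1-p$ and $\epsilon^0\ge h$. The upper bound forces equality in both. ∎
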